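# Approximate resilience, absorption, and optimal algebraic immunity

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic immunity of a Boolean function on $n$ variables is at most $\lceil n/2\rceil$, and a function attaining this value is resilient to order at most $\lfloor n/2\rfloor-1$. The known infinite families with optimal algebraic immunity reach order one, and it has been open whether higher orders occur for all large $n$. We show that the order can be linear. For every large odd $n$ there is an $\lfloor n/200\rfloor$-resilient function with algebraic immunity exactly $(n+1)/2$. For even $n$ and every $d\le n/2-n^{3/4}\ln n$, almost all $d$-resilient functions have algebraic immunity exactly $n/2$, so the upper bound on the order is asymptotically tight. As a consequence we answer, exactly and over a linear range of parameters, a question of Applebaum and Lovett on the locality of predicates for Goldreich's generator.

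Both proofs go through approximate resilience, which Dachman-Soled, Feldman, Tan, Wan and Wimmer introduced to study agnostic learning. We first find a function close to a resilient one, and then close the gap without losing any algebraic immunity.

## 1 Introduction

A Boolean function used in a stream cipher or a local pseudorandom generator must withstand two kinds of attack. Correlation attacks exploit a bias towards a parity of few inputs. They are countered by making the function *$d$-resilient*, which means that its Fourier coefficients vanish up to degree $d$ [Sie84]. Algebraic attacks exploit an *annihilator*, a nonzero polynomial over $\mathbb F_2$ that vanishes on one of the two level sets of the function. The least degree of an annihilator is the *algebraic immunity* $\mathrm{AI}(f)$ [CM03, MPC04].

Every $f$ satisfies $\mathrm{AI}(f)\le\lceil n/2\rceil$, and we call $f$ *optimal* if equality holds. Majority is optimal [DMS06], but it is not even $1$-resilient. By Siegenthaler's inequality [Sie84], a $d$-resilient function with $d\le n-2$ has $\mathbb F_2$-degree at most $n-d-1$. So for $n\ge3$, an optimal $d$-resilient function has

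$$d\le\lfloor n/2\rfloor-1. \tag{1}$$

This paper concerns the following question.

> *How resilient can a function with optimal algebraic immunity be?*

Dupin, Méaux and Rossi [DMR23] found functions attaining (1) on up to 12 variables, and conjectured that such functions continue to exist as $n$ grows. The infinite families in the literature are far from this. To our knowledge they stop at $d=1$ with $n$ even; see the recent account of Sarkar [Sar26].

### 1.1 Approximate resilience and optimal functions

Odd $n$ is the more rigid case. Optimality then says that a certain square matrix of order $2^{n-1}$ is nonsingular over $\mathbb F_2$, and changing any single value of $f$ destroys it.

**Theorem 1.1.** *For every sufficiently large odd $n$ there is an $\lfloor n/200\rfloor$-resilient Boolean function on $n$ variables with algebraic immunity $(n+1)/2$.*

Our approach comes from Dachman-Soled et al. [DFTWW15]. They call $f$ *$\alpha$-approximately $d$-resilient* if $\mathbf E|f-g|\le\alpha$ for some $d$-resilient $g$ with values in $[-1,1]$. They show that monotone functions can have this property with $\alpha=o(1)$, although none is $1$-resilient. For Tribes they obtain $g$ by subtracting the low-degree part and controlling the sup norm. For CycleRun they reach exact $1$-resilience by flipping values, first in coarse steps and then in fine ones.

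We carry out both steps inside a family of optimal functions derived from majority. Subtracting a low-degree part gives a bounded resilient function in the convex hull of the family. Rounding it gives an optimal function that is approximately resilient. The fine steps must now cancel exponentially many coefficients at once. For this we reserve, in advance, a supply of flips that can be applied in any combination without harming optimality.

For even $n$ the relevant matrices are slightly rectangular, and this lets us approach (1).

**Theorem 1.2.** *Let $n$ be even and $0\le d\le n/2-n^{3/4}\ln n$. A uniformly random $d$-resilient Boolean function on $n$ variables has algebraic immunity $n/2$ with probability $1-o(1)$.*

Here we show that a random Boolean function is approximately resilient, with a uniformly random resilient function as its witness. Closeness rules out annihilators of the witness that have large support. Those with small support are ruled out by a separate inequality, which says that a random resilient function has almost full min-entropy on every set of inputs (Lemma 3.3).

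Thus the largest order of resilience of an optimal function is $\Theta(n)$, and it is $(1/2-o(1))n$ for even $n$. We do not prove that (1) is attained exactly.

### 1.2 Predicates of minimum locality

Goldreich's generator [Gol00] computes each output bit by applying a fixed predicate to a few bits of the seed. Applebaum and Lovett [AL16] identified the resilience and algebraic immunity of the predicate as key parameters for resisting linear and algebraic attacks. They asked for the least number $\nu(d,s)$ of variables of a $d$-resilient predicate with algebraic immunity at least $s$.

We always have $\nu(d,s)\ge 2s-1$. Their XOR-MAJ predicate gives $\nu(d,s)\le 2s-1+d$, spending one variable on each order of resilience. Taking $n=2s-1$ in Theorem 1.1 and $n=2s$ in Theorem 1.2 removes this cost.

**Corollary 1.3.** *For all sufficiently large $s$:*

1. *if $d<s/100$, then $\nu(d,s)=2s-1$;*
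2. *if $d\le s-2s^{3/4}\ln s$, then $\nu(d,s)\in\{2s-1,2s\}$.*

By Siegenthaler's inequality, the second conclusion fails for every $d\ge s$.

### 1.3 Related work

Carlet and Feng [CF08] constructed balanced optimal functions with good nonlinearity. Later work obtained $1$-resilient ones for even $n$, for example [TCTZ17]. Direct sums and their refinements [AL16, Sar26] reach any order of resilience, but give up optimality. Didier [Did06] proved that a random balanced function has algebraic immunity $(1/2-o(1))n$. Exchanging points in the support of majority to produce new optimal functions is an established technique; see Li and Qi [LQ06].

Several of our tools are borrowed. Reserving a structure that later cancels a small error is the absorbing method [RRS06]. Generating the lattice of moments by short integer combinations follows the viewpoint of Kuperberg, Lovett and Peled [KLP17]. Our rounding step is the extreme-point argument familiar from Beck and Fiala [BF81]. Lemma 3.1 is a pigeonhole argument of Prouhet–Tarry–Escott type; much sharper counts are known for small $d$ [CGGMR10]. Lemma 3.3 is a chessboard estimate in the sense of [FILS78]. Appendix A adapts the derivative method of [KLP12, ASW15], and Appendix B adapts the analysis of Reed–Muller codes under erasures in [KKMPSU17].

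### 1.4 Preliminaries

We identify points of $\mathbb F_2^n$ with subsets of $[n]$, write $|x|$ for Hamming weight, and put $N=2^n$. Boolean functions take values $\pm1$. The indicator of a point $x$ is $\delta_x$. Let $\chi_S(x)=(-1)^{|S\cap x|}$ and $\hat g(S)=\mathbf E_x[g(x)\chi_S(x)]$. A real function $g$ is $d$-resilient if $\hat g(S)=0$ whenever $|S|\le d$. We use Hoeffding's bound in the form

$$\binom{m}{\le m/2-t}\le 2^m e^{-2t^2/m}\qquad(t\ge0).\tag{2}$$

Polynomials are over $\mathbb F_2$ and are identified with the functions they compute. The *weight* of a polynomial is the size of its support. A nonzero polynomial of degree at most $r$ has weight at least $2^{n-r}$. A polynomial sums to zero over any affine subspace whose dimension exceeds its degree.

**Definition 1.4.** Let $U$ be an affine space over $\mathbb F_2$. A set $B\subseteq U$ is a *$j$-basis* of $U$ if $|B|=\binom{\dim U}{\le j}$ and no nonzero polynomial on $U$ of degree at most $j$ vanishes on $B$.

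These are the information sets of the Reed–Muller code. The Hamming ball of radius $j$ is a $j$-basis, and affine bijections preserve $j$-bases. The only $j$-basis is $\emptyset$ when $j<0$, and $U$ when $j\ge\dim U$.

**Fact 1.5.** *If $0\le j<\dim U$ and $P\ne Q$ are points of $U$, there is a $j$-basis $B$ with $P\in B$ and $Q\notin B$ such that $(B\setminus\{P\})\cup\{Q\}$ is also a $j$-basis.*

*Proof.* The affine group is $2$-transitive, so we may choose coordinates in which $P\subset Q$, $|P|=j$ and $|Q|=j+1$. Let $B$ be the ball of radius $j$. A polynomial of degree at most $j$ sums to zero over the subsets of $Q$. So if it vanishes on $(B\setminus\{P\})\cup\{Q\}$, it also vanishes at $P$, and hence everywhere. ∎

**Fact 1.6.** *If $n=2r+1$ and $A$ is an $r$-basis of $\mathbb F_2^n$, then $2\cdot 1_A-1$ is optimal.*

*Proof.* Let $q$ have degree at most $r$ and vanish outside $A$. We must show that $q=0$. For $x\in A$, choose $p$ of degree at most $r$ that agrees with $\delta_x$ on $A$. Since $\deg(pq)<n$, we get $q(x)=\sum_z p(z)q(z)=0$. ∎

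## 2 From approximate to exact resilience in odd dimension

In this section we prove Theorem 1.1. Section 2.1 describes the family of optimal functions, Section 2.2 reserves the flips, and Section 2.3 finds an approximately resilient member of the family.

Throughout, $n=2r+1$ is sufficiently large and

$$d=\lfloor n/200\rfloor,\qquad m=\lfloor n/4\rfloor,\qquad a=n-m,\qquad M=\binom n{\le d}.$$

The entropy bound gives $M\le2^{0.046n}$ and $\binom n{\le 2d}\le 2^{0.081n}<2^m$. By the Gilbert–Varshamov bound, there is an $a\times n$ matrix $H$ of rank $a$ whose row space has minimum distance greater than $2d$.

For $y\in\mathbb F_2^a$, the *fiber* $U_y=\{x:Hx=y\}$ is an affine space of dimension $m$. Our choice of $H$ gives

$$\sum_{x\in U_y}\chi_S(x)=0\qquad\text{for all } y \text{ and all } 1\le|S|\le2d.\tag{3}$$

Call $y$ *live* if $0\le r-|y|<m$. If $y$ is not live, then $|y|$ differs from $a/2$ by at least $(m+1)/2$. So by (2),

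$$\Pr_y[y\text{ is not live}]\le 2e^{-(m+1)^2/(2a)}=e^{-n/24+O(1)}\le 2^{-0.06n}.\tag{4}$$

### 2.1 A flexible family of optimal functions

Fix an *induced matching* in the cube $\mathbb F_2^a$, that is, a set of edges such that endpoints of different edges are at distance at least $2$. It partitions $\mathbb F_2^n$ into affine spaces, which we call *blocks*. An unmatched vertex $y$ gives the block $U_y$. An edge $\{y,y'\}$ with $|y'|=|y|+1$ gives the block $U_y\cup U_{y'}$. In both cases the *degree* of the block is $r-|y|$. A *basis* of a block of degree $j$ means a $j$-basis of it.

**Lemma 2.1.** *If $A$ meets every block in a basis of that block, then $A$ is an $r$-basis of $\mathbb F_2^n$.*

*Proof.* Since $\binom{m+1}{\le j}=\binom m{\le j}+\binom m{\le j-1}$, we have
$$|A|=\sum_y\binom m{\le r-|y|}=\binom n{\le r}.$$

Extend $y=Hx$ to linear coordinates $(y,z)$. Suppose that a nonzero polynomial $p$ of degree at most $r$ vanishes on $A$, and write
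$$p=\sum_{T\subseteq[a]}p_T(z)\prod_{i\in T}y_i,\qquad \deg p_T\le r-|T|.$$
Let $\ell$ be the least size of a set $T$ with $p_T\ne0$, and consider any such $T$ of size $\ell$.

If $T$ is unmatched, then $p$ restricts to $p_T$ on its block, and the block has degree $r-\ell$. If $T$ is the upper end of an edge in direction $i$, then $p$ restricts to $y_ip_T$ on its block, and the block has degree $r-\ell+1$. In both cases a nonzero polynomial of at most the block's degree vanishes on a basis, which is impossible.

So every such $T$ is the lower end of an edge. Fix one, with partner $T'=T\cup\{i\}$. The matching is induced, so the other $\ell$-subsets of $T'$ are unmatched, and their coefficients are therefore zero. On the block of $T$, the polynomial $p$ thus restricts to $p_T+y_ip_{T'}$. This is nonzero and has degree at most $r-\ell$, again a contradiction. ∎

### 2.2 Small errors can be absorbed

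For real functions $w,w'$ on $\mathbb F_2^n$, write $w\equiv w'$ if $w-w'$ is $d$-resilient. The real monomials of degree at most $d$ span the same space as the characters of degree at most $d$. So $w\equiv w'$ holds exactly when the two functions have the same *moments*
$$\mu_S(w)=\sum_{x\supseteq S}w(x),\qquad |S|\le d.$$
Put $R=M2^m$. Call $w$ a *small error* if $\mu_\emptyset(w)=0$ and all its moments are integers of absolute value at most $R$.

A *switch* is an ordered pair $(P,Q)$ of points of $\mathbb F_2^n$ such that $HP$ is live and $HP,HQ$ are adjacent. Its *effect* is $\delta_Q-\delta_P$. A family of switches is *separated* if the vertices $HP$ of different switches are at distance at least $4$. The edges $\{HP,HQ\}$ of a separated family form an induced matching.

**Lemma 2.2.** *There is a separated family $\Sigma$ of at most $K=16nM^42^m$ switches with the following property. For every small error $w$, the effects of some subfamily of $\Sigma$ have a sum equivalent to $w$.*

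*Proof.* We first find a single list of differences that generates all small errors. Given a small error $w$, define for $|u|\le d$
$$c_u=\sum_{S\supseteq u,\ |S|\le d}(-1)^{|S\setminus u|}\mu_S(w).$$
These are integers with $|c_u|\le MR$. Möbius inversion gives $\sum_{u\supseteq S}c_u=\mu_S(w)$ for $|S|\le d$, and in particular $\sum_uc_u=0$. Hence
$$w\equiv\sum_{1\le|u|\le d}c_u(\delta_u-\delta_0).$$

The vectors $b$ with $|Hb|=1$ span $\mathbb F_2^n$, because they include a coset of $\ker H$ and their images span $\mathbb F_2^a$. So each $\delta_u-\delta_0$ is a telescoping sum of at most $n$ differences
$$\delta_{v+b}-\delta_v,\qquad |Hb|=1.\tag{5}$$
The negative of such a difference has the same form. For each $u$, list $MR$ copies of each of its differences and $MR$ copies of each of their negatives. The list has at most $2nM^2R$ entries, and every small error is equivalent to the sum of a sublist.

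We now replace the entries, one at a time, by fewer than $8M$ switches each. This uses at most $16nM^3R=K$ switches in total.

Consider an entry (5). Choose $k$ with $4M\le2^k<8M$, and let $L:\mathbb F_2^k\to\mathbb F_2^n$ be a uniformly random linear map. For $S\ne\emptyset$, the character $\chi_S\circ L$ is trivial with probability $2^{-k}$. So with probability at least $3/4$, we have $\sum_t\chi_S(Lt)=0$ for all $1\le|S|\le d$. In that case $\sum_t(\delta_{v+b+Lt}-\delta_{v+Lt})\equiv0$, and isolating the term $t=0$ gives
$$\delta_{v+b}-\delta_v\equiv\sum_{t\ne0}(\delta_{Q_t}-\delta_{P_t}),\qquad P_t=v+b+Lt,\quad Q_t=v+Lt.$$

The vertices $HP_t$ and $HQ_t$ are adjacent. Each $HP_t$ with $t\ne0$ is uniform in $\mathbb F_2^a$, and so is each $HP_t+HP_{t'}$ with $t\ne t'$. Consider the event that some $HP_t$ is not live, or lies within distance $3$ of the vertex $HP$ of another old or new pair. By (4), its probability is at most
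$$8M\left(2^{-0.06n}+Kn^32^{-a}\right).$$
This is $o(1)$, since $M\le 2^{0.046n}$, $K\le16n2^{0.434n}$ and $a\ge0.75n$. So some $L$ yields switches that represent the entry and keep the family separated. ∎

Fix $\Sigma$, and use the blocks defined by its matching. The block containing a switch $(P,Q)$ has dimension $m+1$ and degree between $0$ and $m$. In this block, fix a basis as in Fact 1.5.

An unmatched fiber that is not live has a unique basis, which is empty or the whole fiber. We call the remaining fibers, which are live and unmatched, *free*. There are at least $2^a(1-2^{-0.06n})-2K\ge2^{a-1}$ free fibers.

A set is *admissible* if it is the union of the bases just fixed and an arbitrary basis of each free fiber. By Lemma 2.1, an admissible set is an $r$-basis. By the same lemma, it remains an $r$-basis after we replace $P$ by $Q$ for all $(P,Q)$ in any subfamily of $\Sigma$.

### 2.3 Some admissible set is approximately resilient

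For a free fiber $U_y$, let $\Pi_y$ be the convex hull of the indicators of its bases, and let $\rho_y=2^{-m}\binom m{\le r-|y|}$ be their common density. We first show that $\Pi_y$ has some room around the constant function $\rho_y$.

**Lemma 2.3.** *If $h:U_y\to\mathbb R$ has sum zero and $\|h\|_\infty\le2^{-m-1}$, then $\rho_y+h\in\Pi_y$.*

*Proof.* Let $W=2^m$. Apply a uniformly random affine bijection of $U_y$ to a triple given by Fact 1.5, and call the result $(B,P,Q)$. Then $\mathbf E[1_B]=\rho_y$, and $(P,Q)$ is a uniform pair of distinct points.

Replace $P$ by $Q$ with probability $\frac12+(W-1)h(Q)$, which lies in $[0,1]$. The result is a random basis. Since $\mathbf E[\delta_Q-\delta_P]=0$, its expected indicator at $x$ is
$$\rho_y+(W-1)\,\mathbf E\big[h(Q)(\delta_Q(x)-\delta_P(x))\big]
=\rho_y+(W-1)\left(\frac{h(x)}W+\frac{h(x)}{W(W-1)}\right)=\rho_y+h(x).\qquad∎$$

**Proposition 2.4.** *There are an admissible set $A$ and a function $g:\mathbb F_2^n\to[0,1]$ such that $g\equiv\frac12$ and $\sum_x|1_A(x)-g(x)|\le R$. In particular, $2\cdot1_A-1$ is $(2R/N)$-approximately $d$-resilient.*

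*Proof.* Let $\mathcal P$ be the convex hull of the indicators of admissible sets. It consists of the functions that lie in $\Pi_y$ on every free fiber $U_y$ and take the prescribed values elsewhere. Every member of $\mathcal P$ has mean $\frac12$.

Let $g_0\in\mathcal P$ equal $\rho_y$ on each free fiber. Then $g_0$ is constant on every unmatched fiber. So by (3), the numbers $\beta_S=\sum_xg_0(x)\chi_S(x)$ satisfy $|\beta_S|\le K2^{m+1}$ for $1\le|S|\le d$.

We subtract this low-degree part on the union $V$ of the free fibers, which has $|V|\ge N/2$. Set
$$h=-\frac{1_V}{|V|}\sum_{1\le|S|\le d}\beta_S\chi_S.$$
By (3), $h$ sums to zero on each fiber, and the characters of degree at most $d$ are orthogonal on $V$. Hence $g_0+h\equiv\frac12$. Moreover,
$$2^{m+1}\|h\|_\infty\le MK2^{2m+3-n}=128\,nM^52^{3m-n}\le128\,n\,2^{-0.02n}\le1.$$
By Lemma 2.3, $g_0+h\in\mathcal P$.

So the polytope $\{g\in\mathcal P:g\equiv\frac12\}$ is nonempty. Let $g$ be one of its extreme points. We claim that $g$ restricts to a vertex of $\Pi_y$ on all but at most $M$ free fibers.

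On each exceptional fiber there is a nonzero function $v_y$, supported on that fiber, with $g\pm v_y\in\mathcal P$. If there were more than $M$ such fibers, some nonzero linear combination $v$ of the $v_y$ would have all $M$ moments equal to zero. After scaling its coefficients into $[-1,1]$, both $g+v$ and $g-v$ would lie in the polytope. This contradicts extremality and proves the claim.

Now replace $g$ on each exceptional fiber by the indicator of an arbitrary basis. This gives an admissible set $A$ with $\sum_x|1_A(x)-g(x)|\le M2^m=R$. ∎

### 2.4 Proof of Theorem 1.1

Take $A$ and $g$ from Proposition 2.4, and let $w=\frac12-1_A$. Its moments are integers, because $\mu_S(\frac12)=2^{n-|S|-1}$. They are at most $R$ in absolute value, because $w\equiv g-1_A$. Finally $\mu_\emptyset(w)=0$, because $|A|=N/2$. So $w$ is a small error.

Apply to $A$ the switches that Lemma 2.2 provides for $w$. The resulting set $A'$ is an $r$-basis, and $1_{A'}\equiv1_A+w=\frac12$. Therefore $2\cdot1_{A'}-1$ is $d$-resilient, and it is optimal by Fact 1.6. ∎

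## 3 Random resilient functions in even dimension

In this section we prove Theorem 1.2. Let $\mathcal R_{n,d}$ be the set of $d$-resilient Boolean functions on $n$ variables, and let $\mathcal R_{n,-1}$ be the set of all Boolean functions.

Sections 3.1 and 3.2 rest on the same decomposition. Fix a coordinate $i$, and put $f_0=f|_{x_i=0}$ and $f_1=-f|_{x_i=1}$. For $i\notin S$,
$$2\hat f(S)=\hat f_0(S)-\hat f_1(S),\qquad 2\hat f(S\cup\{i\})=\hat f_0(S)+\hat f_1(S).$$
Call the list of Fourier coefficients of degree exactly $d$ the *profile* of a function. Then for $d\ge0$,
$$f\in\mathcal R_{n,d}\iff f_0,f_1\in\mathcal R_{n-1,d-1}\text{ and }f_0,f_1\text{ have the same profile.}\tag{6}$$

### 3.1 A random function is approximately resilient

Define $\eta_{n,d}\ge0$ by $|\mathcal R_{n,d}|=2^Ne^{-\eta_{n,d}N}$.

**Lemma 3.1.** *If $\Delta>0$ and $0\le d\le n/2-\Delta$, then $\eta_{n,d}\le n^2e^{-2\Delta^2/n}$.*

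*Proof.* A Fourier coefficient of a Boolean function on $n-1$ variables takes at most $2^{n-1}+1$ values. So there are at most $e^{n\binom nd}$ profiles. By (6) and Cauchy–Schwarz,
$$|\mathcal R_{n,d}|\ge|\mathcal R_{n-1,d-1}|^2e^{-n\binom nd},\qquad\text{that is,}\qquad\eta_{n,d}\le\eta_{n-1,d-1}+n2^{-n}\binom nd.$$
Iterate $d+1\le n$ times, ending at $\eta_{n-d-1,-1}=0$. Since $d-j\le(n-j)/2-\Delta$ for all $j\ge0$, inequality (2) bounds each increment by $ne^{-2\Delta^2/n}$. ∎

From now on, $\boldsymbol f$ is a uniformly random Boolean function, $\boldsymbol g$ is uniform in $\mathcal R_{n,d}$, and $\eta=\eta_{n,d}$.

**Lemma 3.2.** *The functions $\boldsymbol f$ and $\boldsymbol g$ can be coupled so that the expected fraction of inputs on which they differ is at most $\sqrt{\eta/2}$.*

*Proof.* This is Marton's coupling [Mar86]. Generate the values of $\boldsymbol g$ one at a time. Given the past, couple each value optimally with a fair bit $\boldsymbol f(x)$. By the chain rule, the relative entropies of these conditional laws with respect to a fair bit have expected sum $\eta N$. Pinsker's inequality and Jensen's inequality give the bound. ∎

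### 3.2 A random resilient function is unpredictable on every set

**Lemma 3.3.** *For every $T\subseteq\mathbb F_2^n$ and every $\phi:T\to\{-1,1\}$,*
$$\Pr[\boldsymbol g|_T=\phi]\le|\mathcal R_{n,d}|^{-|T|/N}=(e^\eta/2)^{|T|}.$$

*Proof.* A *pattern* is a map $\sigma$ from a cube to $\{-1,1,*\}$. A function *fits* $\sigma$ if its product with the parity of all its variables equals $\sigma$ wherever $\sigma\ne*$. Let $Z(\sigma)$ count the members of $\mathcal R_{n,d}$ that fit $\sigma$.

Split $\sigma$ along coordinate $i$ as $(\sigma_0,\sigma_1)$. Because of the sign in the definition of $f_1$, a function $f$ fits $\sigma$ exactly when $f_0$ fits $\sigma_0$ and $f_1$ fits $\sigma_1$. Let $Z_\pi(\tau)$ count the members of $\mathcal R_{n-1,d-1}$ that have profile $\pi$ and fit $\tau$. By (6) and Cauchy–Schwarz,
$$Z(\sigma_0,\sigma_1)^2=\Big(\sum_\pi Z_\pi(\sigma_0)Z_\pi(\sigma_1)\Big)^2\le Z(\sigma_0,\sigma_0)\,Z(\sigma_1,\sigma_1).$$
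Applying this in coordinates $1,\dots,n$ in turn gives
$$Z(\sigma)^N\le\prod_{x\in\mathbb F_2^n}Z(\text{the constant pattern with value }\sigma(x)).$$
A factor on the right equals $|\mathcal R_{n,d}|$ if $\sigma(x)=*$, and is at most $1$ otherwise. Take $\sigma=\phi\chi_{[n]}$ on $T$ and $\sigma=*$ elsewhere. Then $Z(\sigma)\le|\mathcal R_{n,d}|^{1-|T|/N}$, as required. ∎

### 3.3 Proof of Theorem 1.2

Let $n$ be even and large, and set
$$r=n/2-1,\qquad k_0=\lceil3\sqrt{n\ln n}\,\rceil,\qquad\gamma=2^{-k_0}.$$
Call a nonzero polynomial of degree at most $r$ *light* if its weight is at most $\gamma N$, and *heavy* otherwise. We need two facts about polynomials. Neither involves resilience, and they are proved in Appendices A and B.

**Proposition 3.4.** *For $1\le k\le r$, the number of polynomials of degree at most $r$ and weight at most $2^{n-k-2}$ is at most $2^{7n\left(n^2+\binom{n-k}{\le r-k}\right)}$.*

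**Proposition 3.5.** *With probability $1-o(1)$, every heavy polynomial is nonzero at more than $\gamma^2N$ points of $\boldsymbol f^{-1}(1)$, and at more than $\gamma^2N$ points of $\boldsymbol f^{-1}(-1)$.*

By Lemma 3.1, $\eta\le n^2e^{-2\sqrt n\ln^2n}=o(\gamma^4)$. So by Lemma 3.2 and Markov's inequality, $\boldsymbol f$ and $\boldsymbol g$ differ on at most $\gamma^2N$ inputs with probability $1-o(1)$. Together with Proposition 3.5, this shows that with probability $1-o(1)$ no heavy polynomial annihilates $\boldsymbol g$.

A light polynomial has weight in $(2^{n-k-3},2^{n-k-2}]$ for some $k$ with $k_0-2\le k\le r-2$. For these $k$, inequality (2) gives
$$\binom{n-k}{\le r-k}\le2^{n-k}e^{-k^2/(2n)}\le2^{n-k}n^{-4}.$$
Also $2^{n-k}\ge2^{n/2}$. So by Proposition 3.4, this weight range contains at most $\exp(o(2^{n-k}))$ polynomials, uniformly in $k$.

A polynomial annihilates $\boldsymbol g$ only if $\boldsymbol g$ is constant on its support. By Lemma 3.3, for each polynomial in the range this has probability at most $2(2/3)^{2^{n-k-3}}$. A union bound shows that some light polynomial annihilates $\boldsymbol g$ with probability at most $\exp(-\Omega(2^{n/2}))$.

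Hence $\mathrm{AI}(\boldsymbol g)=r+1=n/2$ with probability $1-o(1)$. ∎

## 4 Conclusions

Optimal algebraic immunity is compatible with resilience of linear order in every large dimension, and with an asymptotically largest possible order in even dimension. In both cases approximate resilience reduced the problem to removing a small error without creating an annihilator.

The exact conjecture of [DMR23], that (1) is attained, remains open. For odd $n$ we have not optimized the constant $1/200$. Our absorber uses several powers of $\binom n{\le d}$ switches, so reaching $1/2-o(1)$ would need a more economical one. Our results are also asymptotic existence statements. We make no claim about nonlinearity or circuit size, both of which matter in cipher design.

## A Counting light polynomials: Proof of Proposition 3.4

Let $p$ have degree at most $r$ and weight at most $2^{n-k-2}$. For a $k$-dimensional subspace $Y$, put
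$$\partial_Yp(x)=\sum_{v\in Y}p(x+v).$$
Take coordinates in which $Y$ is spanned by the first $k$ unit vectors. Then $\partial_Yp$ is the coefficient of $x_1\cdots x_k$ in $p$, a polynomial of degree at most $r-k$ in $n-k$ variables. So as $p$ and $Y$ vary, there are at most $2^{n^2+\binom{n-k}{\le r-k}}$ different functions $\partial_Yp$.

For fixed $x$ and uniformly random $Y$,
$$\Pr[\partial_Yp(x)\ne p(x)]\le\Pr[\exists v\in Y\setminus\{0\}:p(x+v)=1]\le\frac{2^k-1}{2^n-1}\,2^{n-k-2}\le\frac14.$$
By Hoeffding's inequality, the majority vote of $6n+1$ independent such functions is wrong at $x$ with probability at most $e^{-(6n+1)/8}<2^{-n}$. So for some choice of subspaces it equals $p$ everywhere. Thus $p$ is determined by $6n+1\le7n$ functions of the form $\partial_Yp$, and the bound follows. ∎

## B Heavy polynomials and random sets: Proof of Proposition 3.5

We use the sharp threshold theorem of Bourgain and Kalai, in the form applied to Reed–Muller codes in [KKMPSU17].

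**Theorem B.1 ([BK97]).** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $\Omega$ be an increasing family of subsets of $\mathbb F_2^n\setminus\{0\}$ that is invariant under $GL_n(\mathbb F_2)$. Let $\lambda(t)$ be the probability that a random set, containing each point independently with probability $t$, belongs to $\Omega$. Then*
$$\lambda'(t)\ge c\,n\ln n\cdot\lambda(t)(1-\lambda(t))\qquad\text{for }t\in[1/4,3/4].$$

Let $A_t\subseteq\mathbb F_2^n$ contain each point independently with probability $t$. Each level set of $\boldsymbol f$ is distributed as $A_{1/2}$, so it suffices to prove the claim for $A_{1/2}$.

Let $\kappa(A)$ be the dimension of the space of polynomials of degree at most $r$ that vanish on $A$. Then
$$\kappa(\emptyset)=(\tfrac12-\theta)N,\qquad\text{where }\theta=\frac1{2N}\binom n{n/2}=\Theta(n^{-1/2}).$$
Let $\psi(t)$ be the probability that some polynomial of degree at most $r$ vanishes on $A_t\setminus\{0\}$ but not at $0$. The complementary event is increasing and $GL_n(\mathbb F_2)$-invariant. So $\psi$ is nonincreasing, and Theorem B.1 applies to $1-\psi$.

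Adding a point $x$ to a set lowers $\kappa$ by one if some polynomial in the vanishing space is nonzero at $x$, and otherwise leaves $\kappa$ unchanged. By translation invariance, $\frac{d}{dt}\mathbf E\kappa(A_t)=-N\psi(t)$. Therefore
$$\mathbf E\kappa(A_t)=N\int_t^1\psi\le N\psi(t),\qquad\text{and}\qquad t\psi(t)\le\int_0^1\psi=\tfrac12-\theta.\tag{7}$$

Put $t_1=\frac12-\frac{2\theta}3$ and $t_2=\frac12-\frac\theta3$. The second part of (7) gives $1-\psi(t_1)\ge\theta/2$. By Theorem B.1, the function $\ln(\psi/(1-\psi))$ decreases at rate at least $cn\ln n$ on $[t_1,t_2]$. Hence
$$\psi(t_2)\le\frac2\theta\,e^{-c\theta n\ln n/3}=e^{-\Omega(\sqrt n\ln n)}=o(\gamma^2).$$
By the first part of (7) and Markov's inequality, $\kappa(A_{t_2})\le\gamma^2N$ with probability $1-o(1)$.

Fix such a set $A_{t_2}$. Call a heavy polynomial *bad* if it is nonzero at no more than $\gamma^2N$ points of $A_{t_2}$. The number of bad polynomials is at most
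$$2^{\gamma^2N}\binom N{\le\gamma^2N}\le e^{2n\gamma^2N}.$$

Generate $A_{1/2}$ as $A_{t_2}\cup A'$, where $A'$ independently contains each point with probability $(\frac12-t_2)/(1-t_2)\ge\theta/3$. The support of a heavy polynomial meets $A'$ in at least $\theta\gamma N/3\ge2\gamma^2N$ points in expectation. By the Chernoff bound, it meets $A'$ in at most $\gamma^2N$ points with probability at most $e^{-\theta\gamma N/24}$. Since $n\gamma=o(\theta)$ and $\theta\gamma N\to\infty$, a union bound over the bad polynomials completes the proof. ∎
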